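\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\us}{u^{\star}}

\begin{document}
\begin{frontmatter}

\title{Critically initialized physics-informed networks collapse below a sharp collocation
threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At the edge of chaos, the higher input derivatives of a random network grow with its depth
$L$. We determine what this does to the solution of a differential equation obtained by
training. Infinitely wide $\tanh$ networks are trained by gradient descent, in the kernel
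regime, on a linear elliptic equation of order $m$ with analytic data on the $d$-torus. The
number of collocation points required is of order $(\sqrt L\log L)^d$ when $d<2m+2$, and
$L^{m+1}$ otherwise. Above this order, random points recover the solution. Below it, for
every placement of the points, the loss reaches zero while the network becomes
asymptotically constant. On grids with $d<2m+2$ the transition is sharp, and its location
is an explicit function of the second-derivative variance at initialization. For scalar
inputs no point set improves on that location. The number of gradient steps also diverges
with depth when $d<2m+2$. With residual branches scaled by $L^{-1/2}$, both the points and
the steps needed for a given accuracy are bounded uniformly in depth.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A physics-informed network solves an equation $\A u=f$ by minimizing its residual at
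finitely many collocation points \cite{raissi}. Making such a network deeper often makes it
less accurate, and Wang et al.~\cite{pirate} trace this to the behavior of its derivatives
at initialization. Singh and Singh~\cite{singh} quantify that behavior. At the edge of chaos
the first-derivative variance $v_1$ is preserved, while the second-derivative variance grows
as $v_2^L=3\chi_2v_1^2L+O(1)$, where $\chi_2$ measures the curvature of the activation.
Residual branches of scale $L^{-1/2}$ remove the growth.

Those results stop before the first gradient step, and it is not clear that they say
anything about accuracy. A wide network reaches zero loss at every depth, so training might
simply erase a rough initial function. The question is whether the trained network solves
the equation.

We answer it for wide networks and linear elliptic equations of any order $m$ on the torus
of any dimension $d$. At criticality the number of collocation points needed has the exact
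order
\begin{equation}
\label{eq:NL}
N_L:=\begin{cases}(\sqrt L\,\log L)^d,& d<2m+2,\\ L^{m+1},& d\ge 2m+2.\end{cases}
\end{equation}
With $o(N_L)$ points the network fits the equation exactly at every one of them, yet its
$L^2$ distance from a constant tends to zero. This holds even if the points are chosen with
knowledge of the solution, and early stopping does not help (Theorem~\ref{thm:collapse}).
With $N\gg N_L$ uniform random points the network converges to the solution
(Theorem~\ref{thm:success}).

Below the critical dimension $2m+2$ we also find the constant. Put
\begin{equation}
\label{eq:ML}
\gamma:=m+1-\tfrac12\max(d,2),\qquad
R_L:=\tfrac12\sqrt{\chi_2v_1L}\,\log L,\qquad M_L:=\gamma R_L .
\end{equation}
For every $\epsilon>0$, a grid with $(1-\epsilon)M_L$ points per side yields a constant in
the limit, and a grid with $(1+\epsilon)M_L$ points per side yields the solution. Since
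\[
M_L\sim\gamma\,\sqrt{v_2^L/(12v_1)}\;\log L ,
\]
two derivative variances of the untrained network locate the transition of the trained one.
The coefficients of the equation and its right-hand side do not enter.

The mechanism is aliasing. The tangent kernel of a deep critical network has a spectrum that
falls like $|k|^{2-d}$ in dimension $d\ge3$, and is nearly flat for $d\le2$, up to an
exponential cutoff at frequency $\sqrt L$. The loss multiplies this spectrum by $|k|^{2m}$.
When $d<2m+2$ the product increases with frequency, so a fast ripple of small amplitude is a
cheaper way to fit the residual than the solution is. The ripple wins unless the points
resolve every frequency up to $M_L$.

Two further results concern the remedies. For $d<2m+2$, gradient descent needs at least
$L^{\gamma-o(1)}$ steps at criticality, however many points are used. At any fixed
noncritical initialization it needs exponentially many, provided the zeroth-order
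coefficient of $\A$ does not vanish (Theorem~\ref{thm:steps}). Under residual scaling,
neither cost grows with depth (Theorem~\ref{thm:residual}).

In all of these statements the width tends to infinity before the depth does, with every
layer trained in the tangent-kernel parameterization. The equation is linear and the
boundary conditions are periodic. The thresholds are leading-order asymptotics in $L$.

\section{Related work}
\label{sec:related}

\paragraph{Mean-field theory and input derivatives.}
The edge-of-chaos condition comes from Poole et al.~\cite{poole} and Schoenholz et
al.~\cite{schoenholz}. Singh and Singh~\cite{singh} derive the derivative variances through
third order and leave training open. On the sphere, Di Lillo et al.~\cite{dilillo} obtain
the critical growth $L^{r-1}$ at every order $r$ from the moments of the power spectrum.
Liang and Tran-Bach~\cite{liang} identify the covariance kernel with the generating function
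of a Galton--Watson process. We use their identification, applied to the tangent kernel.
Moments do not locate the threshold, which needs two-sided bounds on individual Fourier
coefficients out to frequency $\sqrt L\log L$.

\paragraph{Tangent kernels at large depth.}
Hayou et al.~\cite{hayouNTK} and Xiao et al.~\cite{xiao} show that the tangent kernel
\cite{jacot} degenerates with depth on a fixed or uniformly separated set of inputs, and
Hayou et al.~\cite{stable} show that residual scaling prevents this. Those results concern
losses on function values. Here the loss contains derivatives, and the points become dense
as the depth grows, with no lower bound on their separation.

\paragraph{Training and overfitting of physics-informed networks.}
Wang et al.~\cite{wangNTK} introduced the tangent-kernel analysis of these losses. Gao et
al.~\cite{gao} and Lyu~\cite{lyu} prove that the training loss of wide two-layer networks
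tends to zero, and De Ryck et al.~\cite{deryck} relate the speed of training to the
conditioning of the operator. Doum\`eche et al.~\cite{doumeche} construct minimizing
sequences that overfit. Experiments report trivial solutions when points are scarce
\cite{leiteritz}, and residuals that are small only at the collocation points
\cite{andersen}. Aliasing of derivatives on grids is discussed in \cite{zhao,jacob}. To our
knowledge, no earlier result determines how many collocation points a trained network needs
as a function of its depth.

\paragraph{Interpolation and quadrature.}
That a minimum-norm interpolant loses signal to its aliases is known from Muthukumar et
al.~\cite{muthukumar}. For arbitrary point sets we reduce the problem to a lower bound for
quadrature with signed weights. In high dimension we then use a trace--rank inequality,
which is a form of the method of Vyb\'iral~\cite{vybiral} and Hinrichs et
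al.~\cite{hinrichs}. In low dimension we use a dimension count in the manner of
Landau~\cite{landau}.

\section{Setup}
\label{sec:setup}

Let $\T^d=(\mathbb R/2\pi\Z)^d$ carry its normalized measure. We write
$e_k(x)=e^{ik\cdot x}$ and $\jp k=1+|k|$. The norm $\|g\|$ is that of $L^2$, and
$\|g\|_\circ:=\|g-\hat g(0)\|$ is the distance from $g$ to the constants. Functions are
real, and operators are complexified when applied to $e_k$.

\subsection{Networks and kernels}

Let $\phi=\tanh$ and $\sigma_w,\sigma_b>0$. With $z\sim\mathcal N(0,q)$, let $q$ solve
$q=\sigma_b^2+\sigma_w^2\Ex\phi(z)^2$ and put $\chi_r:=\sigma_w^2\Ex\phi^{(r)}(z)^2$.
Criticality means $\chi_1=1$. Periodicity is imposed by the usual encoding
\[
\iota(x)=\sqrt{v_1}\,(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d),\qquad
v_1:=(q-\sigma_b^2)/d,
\]
scaled so that the first layer has variance $q$. Its partial derivatives then have variance
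$v_1$. The \emph{plain network} has $L$ hidden layers of width $n$,
\begin{equation}
\label{eq:net}
h^1=W^1\iota(x)+\sigma_bb^1,\qquad
h^{\ell+1}=\frac{\sigma_w}{\sqrt n}W^{\ell+1}\phi(h^\ell)+\sigma_bb^{\ell+1},
\end{equation}
and scalar output $u_\theta=h^{L+1}$. The parameters $\theta=(W^\ell,b^\ell)_\ell$ start as
independent standard Gaussians. The \emph{residual network} has the same first and last
layers, and for $1\le\ell<L$ it uses
\begin{equation}
\label{eq:resnet}
h^{\ell+1}=h^\ell+L^{-1/2}\Big(\frac{\sigma_w}{\sqrt n}W^{\ell+1}\phi(h^\ell)
+\sigma_bb^{\ell+1}\Big).
\end{equation}

Let $\Phi_q(y):=\sigma_b^2+\sigma_w^2\Ex\phi(z)\phi(z')$, where $z,z'$ are jointly Gaussian
and centered, with variances $q$ and covariance $y$. By the Hermite expansion this is a
power series with nonnegative coefficients, and
\begin{equation}
\label{eq:price}
\Phi_q^{(r)}(y)=\sigma_w^2\,\Ex\phi^{(r)}(z)\phi^{(r)}(z'),\qquad r\ge1 .
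\end{equation}
The infinite-width covariance and tangent kernels depend only on the difference of their
two inputs. For the plain network $K^1(x)=\Theta^1(x)=\sigma_b^2+v_1\sum_i\cos x_i$ and
\begin{equation}
\label{eq:kernels}
K^{\ell+1}=\Phi_q(K^\ell),\qquad
\Theta^{\ell+1}=\Phi_q(K^\ell)+\Phi_q'(K^\ell)\,\Theta^\ell .
\end{equation}
For the residual network $q$ is replaced by $q_\ell=K^\ell(0)$, and for $\ell<L$ the
increments of $K^\ell$ and $\Theta^\ell$ are $1/L$ times the right-hand sides. We write
$K=K^{L+1}$, $\Theta=\Theta^{L+1}$ and $\kappa_k:=\hat\Theta(k)$. Both kernels are smooth.
Also $\kappa_k\ge\hat K(k)>0$, because $\Phi_q$ is not a polynomial. The Hilbert space $\Hs$
of the tangent kernel has norm $\|g\|_\Hs^2=\sum_k|\hat g(k)|^2/\kappa_k$.

\subsection{Assumptions}

\begin{description}
\item[(A1)] $\A=\sum_{|\alpha|\le m}a_\alpha(x)\partial^\alpha$ is elliptic of order
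$m\ge1$, has real-analytic coefficients, and is invertible from $H^m(\T^d)$ to $L^2(\T^d)$.
\item[(A2)] $f$ is real-analytic and the solution $\us=\A^{-1}f$ is not constant.
\item[(A3)] The set $X\subset\T^d$ of $N$ distinct collocation points is independent of the
initial parameters. It may depend on $L$, $\A$ and $f$.
\end{description}
An example is $-\nabla\cdot(a\nabla)+a_0$ with analytic $a,a_0>0$. These assumptions are in
force throughout. Constants $c,C>0$ may depend on $d,\A,f,\sigma_w,\sigma_b$ and on
quantities declared fixed. They never depend on $L$, on $X$ or on the training schedule, and
$L$ is taken large. The one exception is the proof of Proposition~\ref{prop:wide}, where all
of these are fixed.

\subsection{Training}

We run gradient descent with step $\eta$ on
$\frac1{2N}\sum_{y\in X}(\A u_\theta(y)-f(y))^2$. Define
\[
Sg:=\frac1N\sum_{y\in X}(\A g)(y)\,\A_y\Theta(\cdot-y),\qquad\text{so that}\qquad
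\langle Sg,g\rangle_\Hs=\frac1N\sum_{y\in X}|\A g(y)|^2 .
\]
A step is \emph{stable} if $0<\eta<2/\|S\|$, the norm being taken on $\Hs$. Then
$Q_t:=(I-\eta S)^t$ is a self-adjoint contraction of $\Hs$. Its limit $Q_\infty$ is the
orthogonal projection onto $\mathcal N_X:=\{g\in\Hs:\A g=0\text{ on }X\}$. These operators
act on all smooth functions, since $(I-Q_t)g$ depends only on the values of $\A g$ on $X$.
Let $U_0$ be the centered Gaussian field with covariance $K$, and set
\begin{equation}
\label{eq:U}
U_t:=V_t+Q_tU_0,\qquad V_t:=(I-Q_t)\us,\qquad t\in\mathbb N\cup\{\infty\}.
\end{equation}
The following is the standard linearization \cite{jacot,lee,liu}, written out for a loss
with derivatives.

\begin{proposition}[The wide limit]
\label{prop:wide}
Fix either architecture, $L$, $X$, a stable $\eta$ and $t\le\infty$. As $n\to\infty$,
gradient descent converges to zero loss with probability tending to one, and
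$(\|u_{\theta_t}-\us\|,\|u_{\theta_t}\|_\circ)$ converges in law to
$(\|U_t-\us\|,\|U_t\|_\circ)$.
\end{proposition}

\begin{proof}
The matrix $\Gamma=(\A_x\A_y\Theta(x-y))_{x,y\in X}$ has norm $N\|S\|$ and is positive
definite. Indeed, a null vector is a measure $\mu$ on $X$ with $\int\A e_k\,d\mu=0$ for all
$k$, and $\A$ maps $C^\infty$ onto itself.

Add finitely many test points to $X$, and put $\delta^\ell=\sqrt n\,\nabla_{h^\ell}u_\theta$.
At these points, the vectors $\partial_x^\alpha h^\ell$ and $\partial_x^\alpha\delta^\ell$
with $|\alpha|\le m$ are computed by finitely many operations of two kinds. One is
multiplication by $n^{-1/2}W^\ell$ or its transpose. The other is a coordinatewise
polynomial in earlier vectors and in the $\phi^{(r)}(h^\ell)$. Transposes act only on
vectors that are linear in the independent centered readout weights. For such computations,
the Master Theorem of Yang~\cite{yang} states that coordinate averages of polynomially
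bounded functions converge almost surely to the Gaussian expectations obtained by treating
each transpose as an independent matrix. That rule commutes with $\partial_x$. Hence the
inner products of the vectors $\nabla_\theta\partial_x^\alpha u_{\theta_0}$ converge to the
corresponding derivatives of $\Theta$. The values $\partial_x^\alpha u_{\theta_0}$, which
are Gaussian given the hidden layers, converge jointly in law to those of $U_0$. Since all
empirical moments converge, every vector in the computation has sup norm $n^{o(1)}$.

Let $\|\theta-\theta_0\|\le R$ with $R$ fixed, and work on the event, of probability tending
to one, that all $\|W^\ell\|_{\rm op}\le C\sqrt n$. By induction over the operations, each
vector changes by $n^{o(1)}$ in Euclidean norm. For a coordinatewise map this holds because
its Lipschitz constant on the relevant range is $n^{o(1)}$. For a product $n^{-1/2}Wv$ the
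change is at most $C\|\Delta v\|_2+R\|v+\Delta v\|_\infty$. The blocks of
$\nabla_\theta\partial_x^\alpha u_\theta$ are finite sums of terms $n^{-1}vw^{\top}$ or
$n^{-1/2}v$ in these vectors, so they change by $n^{-1/2+o(1)}$.

Inside the ball, each step therefore multiplies the vector of residuals by
$I-\eta\Gamma/N+o(1)$, a strict contraction. The total length of the parameter path is at
most a constant times the initial residual, which is tight. So the path stays in the ball
with probability close to one when $R$ is large. Summing the geometrically decaying
increments gives convergence of the finite-dimensional laws of $u_{\theta_t}$ to those of
$U_t$, including for $t=\infty$.

Finally, $\|\nabla_\theta u_\theta(x)\|\le C$ on the ball for every $x$, and
$\sup_x\Ex u_{\theta_0}(x)^4\le C$. Thus $\|u_{\theta_t}\|_{L^4}$ is tight. The two norms
can then be approximated in probability, uniformly in $n$, by averages over finitely many
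independent uniform points, and the claim follows.
\end{proof}

Consider now a sequence of point sets indexed by $L$, with $\Ex$ taken over $U_0$. We say
that training \emph{succeeds} if $\Ex\|U_\infty-\us\|^2\to0$, in probability when $X$ is
random. We say that it \emph{collapses} if $\Ex\|U_t\|_\circ^2\to0$ uniformly over stable
$\eta$ and $t\le\infty$. By Proposition~\ref{prop:wide}, either conclusion holds in
probability for finite networks, along any given schedule, if the width grows fast enough
with $L$.

\section{Theory}
\label{sec:theory}

Until Section~\ref{sec:residual} the network is plain. We first estimate the spectrum
$\kappa_k$, and then deduce the two sides of the threshold from it.

\subsection{Two tools}

The first tool says that $\A$ is nearly diagonal in frequency. Its proof is the complex
translation argument of Combes and Thomas~\cite{combes}.

\begin{lemma}[Locality in frequency]
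\label{lem:op}
There is $a>0$ such that, for all $k,l\in\Z^d$,
\[
|\widehat{\A e_l}(k)|\le C\jp l^{m}e^{-a|k-l|},\qquad
|\widehat{\A^{-1}e_k}(l)|\le C\jp l^{-m}e^{-a|k-l|}.
\]
In particular $\us$ is analytic.
\end{lemma}

\begin{proof}
The first bound is the exponential decay of the $\hat a_\alpha$. For the second, let $\A_w$
have coefficients $a_\alpha(\cdot+w)$, with $w\in\mathbb C^d$. For $|w|\le a$ with $a$
small, $\A_w^{-1}:L^2\to H^m$ is holomorphic in $w$ and uniformly bounded. The identity
$\widehat{\A_w^{-1}e_k}(l)=e^{i(l-k)\cdot w}\widehat{\A^{-1}e_k}(l)$ holds for real $w$,
hence for all $|w|\le a$. Its left side is $O(\jp l^{-m})$. For $l\ne k$, take
$w=-ia(l-k)/|l-k|$.
\end{proof}

The second tool concerns the lazy nearest-neighbor walk $\xi_j$ on $\Z^d$ whose step has
characteristic function $K^1/q$. Each coordinate of a step has variance $\varsigma:=v_1/q$.
Write $P_j(k):=\Pb(\xi_j=k)$.

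\begin{lemma}[Random walk estimates]
\label{lem:walk}
For $j\ge1$ we have $P_j(k)\le Cj^{-d/2}$ and $\Pb(|\xi_j|\ge R)\le2de^{-R^2/(2dj)}$. There
is $\rho>0$ such that, for $|k|<\rho j$,
\[
P_j(k)=(2\pi\varsigma j)^{-d/2}
\exp\Big(-\frac{|k|^2}{2\varsigma j}+O\Big(\frac1{\sqrt j}+\frac{|k|^3}{j^2}\Big)\Big)
\ge c\,j^{-d/2}e^{-C|k|^2/j}.
\]
\end{lemma}

The tail bound is Hoeffding's inequality, and the rest is the local limit theorem
\cite[Section~2.3, Theorem~2.3.11]{lawler}.

\subsection{The tangent kernel as a branching process}

Put $F(s):=\Phi_q(qs)/q=\sum_jp_js^j$. This is a probability generating function with
$p_0=\sigma_b^2/q$. By \eqref{eq:price}, $F^{(r)}(1)=q^{r-1}\chi_r$, so its mean is $\chi_1$
and all its moments are finite. Set $\beta:=F''(1)/2=q\chi_2/2$. We shall need
\begin{equation}
\label{eq:hermite}
p_j\ge c\,e^{-C\sqrt j}\qquad\text{for odd }j,
\end{equation}
with constants locally uniform in $q>0$. To see this, note that
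$p_j=\sigma_w^2q^{j-1}(\Ex\phi^{(j)}(z))^2/j!$ and
$\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$. For odd $j$ this gives
\[
|\Ex\phi^{(j)}(z)|=\int_0^\infty\frac{\omega^je^{-q\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega
\ge\Big(\frac j{eq}\Big)^{j/2}e^{-C\sqrt j},
\]
on restricting to $\sqrt{j/q}\le\omega\le\sqrt{j/q}+1$. Stirling's formula yields
\eqref{eq:hermite}.

Let $Z_0=1,Z_1,\dots$ be the Galton--Watson process with offspring law $(p_j)$, independent
of the walk. Let $F_\ell$ be the $\ell$-th iterate of $F$. Write $Z:=Z_L$ for the last
generation and $Y:=\sum_{\ell=0}^LZ_\ell$ for the total population.

\begin{proposition}[Tree representation]
\label{prop:tree}
For every value of $\chi_1$,
\[
\hat K(k)=q\,\Ex[P_Z(k)],\qquad \kappa_k=q\,\Ex[Y\,P_Z(k)].
\]
\end{proposition}

\begin{proof}
Conditioning on $Z_\ell$ gives
\begin{equation}
\label{eq:w}
w(s):=\Ex[Ys^Z]=\sum_{\ell=0}^LF_{L-\ell}(s)\,F_\ell'(F_{L-\ell}(s)).
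\end{equation}
Unrolling \eqref{eq:kernels} gives $K=qF_L(K^1/q)$ and $\Theta=qw(K^1/q)$. The Fourier
coefficients of $(K^1/q)^j$ are the $P_j(k)$.
\end{proof}

Let $\pi(I):=\Ex[Y;Z\in I]$ and $J_L:=\beta L\log L$. The unweighted estimates in the next
lemma are classical, and the first claim of (iv) is known in sharper form \cite{wachtel}.
Short proofs are included along with the weighted versions.

\begin{lemma}[The critical tree]
\label{lem:tree}
Let $\chi_1=1$.
\begin{enumerate}
\item[(i)] For fixed $r\in\mathbb N$, $\Ex Z^r\le CL^{r-1}$ and $\Ex Y^r\le CL^{2r-1}$.
\item[(ii)] $\pi(\{j\})\ge cL^2\,\Pb(Z=j)$ for all $j\ge1$. Also $\pi(\{0\})\ge cL$ and
$\Pb(Z_{L-1}=1)\ge cL^{-2}$.
\item[(iii)] $\pi([1,J])\le CJ$ for all $J\ge1$. There is $\delta\in(0,1)$ such that
$\pi((\delta J,J/\delta])\ge cJ$ for $1\le J\le L$.
\item[(iv)] For fixed $y>0$, $\Pb(Z>yJ_L)=L^{-1-y+o(1)}$ and
$\pi((yJ_L,\infty))=L^{1-y+o(1)}$.
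\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Fa\`a di Bruno's formula and induction on $r\ge2$,
$F_{\ell+1}^{(r)}(1)-F_\ell^{(r)}(1)=O((1+\ell)^{r-2})$. Hence $\Ex Z_\ell^r\le CL^{r-1}$
for $\ell\le L$. Minkowski's inequality gives the bound for $Y$.

(ii) Let $s\in[0,1)$ and $t_\ell=1-F_\ell(s)$. The function $1/(1-F(1-t))-1/t$ is positive
and continuous on $(0,1]$, with limit $\beta$ at zero. So
$t_\ell\asymp(t_0^{-1}+\ell)^{-1}$ and $\sum_\ell t_\ell^2\le C$. Both $F'(1-t_\ell)$ and
$(t_{\ell+1}/t_\ell)^2$ are bounded away from zero and equal $1-2\beta t_\ell+O(t_\ell^2)$.
Multiplying over $\ell$ gives, uniformly in $s$ and $\ell$,
\begin{equation}
\label{eq:Fprime}
F_\ell'(s)\asymp(1+\ell(1-s))^{-2}.
\end{equation}
At $s=0$ this bounds $\Pb(Z_{L-1}=1)$. For $\ell\le L/2$ we have $1-F_{L-\ell}(0)\le C/L$,
so each such term of $w(0)=\pi(\{0\})$ is at least $c$.

Next, $F_\ell''/F_\ell'=\sum_{i<\ell}(F''/F')(F_i)\,F_i'$. Since $F'\ge p_1>0$, it follows
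from \eqref{eq:Fprime} that
\begin{equation}
\label{eq:Fsecond}
\frac{F_\ell''(s)}{F_\ell'(s)}\le C\ell\ \text{ on }[0,1],\qquad
\frac{F_\ell''(s)}{F_\ell'(s)}\ge c\ell\ \text{ if }\ell\le L,\ 1-s\le C/L .
\end{equation}
Fix $\ell\le L/2$ and put $s=F_{L-\ell}(0)$. Let $Z'$ count the members of generation $\ell$
with descendants in generation $L$. Given $Z'$, the variables $Z_\ell$ and $Z$ are
independent, and $Z\ge1$ exactly when $Z'\ge1$. As a function of $i$, the probability
$\Pb(Z_\ell=i\mid Z'=r)$ is proportional to $\Pb(Z_\ell=i)\binom irs^i$. For $r\ge1$ the
ratio $\binom ir/i$ is nondecreasing in $i$, so
\[
\Ex[Z_\ell\mid Z'=r]\ge\Ex[Z_\ell\mid Z'=1]=1+sF_\ell''(s)/F_\ell'(s)\ge c\ell .
\]
Summing over $\ell\le L/2$ gives $\Ex[Y\mid Z=j]\ge cL^2$ for $j\ge1$.

(iii) Differentiating \eqref{eq:w} and using the chain rule, \eqref{eq:Fsecond} and
\eqref{eq:Fprime}, we get $w'(s)\le CL^2F_L'(s)\le C(1-s)^{-2}$. Hence
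$s^J\pi([1,J])\le w(s)-w(0)\le C/(1-s)$. Take $s=1-1/(2J)$.

The same choice of $s$ in $F_L'(s)=\Ex[Zs^{Z-1}]$ gives $\Ex[Z;Z\le J]\le CJ^2/L^2$, which
is trivially true for $0<J<1$ as well. For $1\le J\le L$, \eqref{eq:Fprime} gives
$\Ex[Z(1-1/J)^{Z-1}]\ge cJ^2/L^2$. The contribution of $Z\notin(\delta J,J/\delta]$ to this
expectation is at most
\[
C\frac{J^2}{L^2}\Big(\delta^2+\sum_{i\ge0}\frac{4^i}{\delta^2}\,e^{-2^i/\delta}\Big).
\]
For small fixed $\delta$ we conclude that $\Pb(\delta J<Z\le J/\delta)\ge cJ/L^2$. Now apply
(ii).

(iv) Replace every family with more than $\sqrt L$ children by an empty one. Let $\tilde F$
and $\tilde Z$ be the new generating function and last generation. Because all moments are
finite, $\Pb(\tilde Z\ne Z)\le L\,\Pb(Z_1>\sqrt L)$ decays faster than any power of $L$.
For the same reason,
\[
\tilde F(1+x)-1=x+\beta x^2+O(x^3)\qquad\text{for }c/L\le x\le L^{-1/2}.
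\]
Fix $\sigma>0$ and put $\tau=1-\sigma/\log L$. Define $x_0=e^{\tau/(\beta L)}-1$ and
$x_{\ell+1}=\tilde F(1+x_\ell)-1$. While $x_\ell$ is in the stated range,
$1/x_{\ell+1}=1/x_\ell-\beta+O(L^{-1/2})$. By induction
\[
1/x_\ell=\beta L/\tau-\beta\ell+O(\sqrt L)\qquad(\ell\le L),
\]
since the right side lies between $cL/\log L$ and $CL$. Thus
\[
\Ex e^{\tau\tilde Z/(\beta L)}-1=x_L\sim\frac{\log L}{\beta L\sigma}.
\]
With $H(y):=\beta L\,\Pb(\tilde Z>yJ_L)$, integration by parts turns this into
\[
\int_0^\infty e^{-\sigma y}L^yH(y)\,dy\longrightarrow\frac1\sigma\qquad\text{for every }\sigma>0 .
\]
By the continuity theorem for Laplace transforms \cite[XIII.1, Theorem~2a]{feller}, the
integral of $L^yH(y)$ over any bounded interval tends to the length of that interval. Since
$H$ is nonincreasing, applying this on $[y-\epsilon,y]$ and $[y,y+\epsilon]$ gives
$H(y)=L^{-y+o(1)}$. This is the first claim. For $\pi$, the lower bound follows from (ii).
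The upper bound follows from H\"older's inequality, $\pi(I)\le CL^2\,\Pb(Z\in I)^{1-1/r}$,
with $r$ arbitrarily large.
\end{proof}

\subsection{The spectrum at criticality}

Let $\Lambda:=\sum_{j=1}^Lj^{-d/2}$. It has order $\sqrt L$, $\log L$ and $1$ for $d=1$,
$d=2$ and $d\ge3$ respectively. In every case
\begin{equation}
\label{eq:gamma}
L^{m+1-d/2}/\Lambda=L^{\gamma+o(1)} .
\end{equation}

\begin{proposition}[Spectrum]
\label{prop:spec}
Let $\chi_1=1$.
\begin{enumerate}
\item[(a)] $\kappa_0\ge cL$, and $cL^2\hat K(k)\le\kappa_k\le C\Lambda$ for $k\ne0$. For
each fixed integer $r\ge0$, $\sum_k\jp k^{2r}\kappa_k\le CL^{r+1}$.
\item[(b)] For $|k|\le\sqrt L$, both $\kappa_k\ge cL^{1-d/2}$ and
$\kappa_k\ge c\Lambda\jp k^{-\max(1,d-2)}$. For all $k$,
$\kappa_k\ge c\Lambda e^{-C|k|^{2/3}}$.
\item[(c)] For fixed $0<z<A$,
\[
\min_{|k|\le zR_L}\kappa_k\ge L^{1-d/2-z-o(1)},\qquad
\max_{zR_L\le|k|\le AR_L}\kappa_k\le L^{1-d/2-z+o(1)} .
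\]
\item[(d)] For each $B$ there is $A$ such that
$\sum_{|k|>AR_L}\jp k^{2m}\kappa_k\le L^{-B}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use $\kappa_k=q\sum_j\pi(\{j\})P_j(k)$ and Lemma~\ref{lem:walk} throughout. Roman
numerals refer to Lemma~\ref{lem:tree}.

(a) For $k\ne0$ the term $j=0$ is absent, so the lower bounds are (ii). Summation by parts
with (iii) and $\Ex Y=L+1$ gives $\sum_{j\ge1}\pi(\{j\})j^{-d/2}\le C\Lambda$. The last sum
in (a) is at most $C\,\Ex[Y(1+Z^r)]$, which is $O(L^{r+1})$ by (i) and Cauchy--Schwarz.

(b) Let $J$ run over the numbers $L\delta^{2i}$, $i\ge0$, that are at least
$\max(|k|^2,C')$, with $C'$ a large constant. The intervals $(\delta J,J/\delta]$ are
disjoint, and $P_j(k)\ge cJ^{-d/2}$ on each. So (iii) gives
$\kappa_k\ge c\sum_JJ^{1-d/2}$. The term $J=L$ gives the first bound, and also the second
when $d=1$. For $d\ge3$, use the smallest $J$, which is $O(\jp k^2)$. For $d=2$, put
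$x=\log\max(1,|k|^2)$. The number of terms is at least
$c(1+\log L-x)\ge c\log L/(1+x)$, which suffices.

This also proves the last bound for $|k|\le\sqrt L$. For $|k|>\sqrt L$, take an odd
$j\asymp|k|^{4/3}$. Then (ii) and \eqref{eq:hermite} give
\[
\kappa_k\ge cL^2\,\Pb(Z_{L-1}=1)\,p_j\,P_j(k)\ge ce^{-C|k|^{2/3}} .
\]
The factor $\Lambda\le C|k|$ is absorbed by increasing $C$.

(c) The scales are chosen so that $R_L^2/(2\varsigma J_L)=\frac14\log L$. For $|k|\le zR_L$
and $j\in(zJ_L/2,zJ_L]$ we therefore have $P_j(k)\ge L^{-d/2-z/2-o(1)}$. By (iv) this
interval has $\pi$-mass $L^{1-z/2+o(1)}$, which gives the lower bound.

Now let $zR_L\le|k|\le AR_L$. The terms with $j\le L$ contribute at most
$CLe^{-c\log^2L}$. Those with $j>zJ_L$ contribute at most $L^{1-z-d/2+o(1)}$. Divide the
remaining range into finitely many pieces $(y-\epsilon)J_L<j\le yJ_L$, $j>L$, with
$y\in\epsilon\mathbb N$. Such a piece contributes at most
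\[
L^{1-y+\epsilon+o(1)}\cdot L^{-d/2-z^2/(4y)} .
\]
Since $y+z^2/(4y)\ge z$ and $\epsilon$ is arbitrary, the upper bound follows.

(d) By Cauchy--Schwarz and (i), the sum is at most $L^C\,\Pb(|\xi_Z|>AR_L)^{1/2}$. This
probability is at most
\[
\Pb(Z>AJ_L)+2d\,e^{-AR_L^2/(2dJ_L)}\le L^{-cA},
\]
with $c$ and $C$ independent of $A$.
\end{proof}

Parts (a) and (b) give two inequalities that we use repeatedly. For $g\in\Hs$ and for a
fixed analytic $\psi$,
\begin{equation}
\label{eq:norms}
\|g\|_\circ^2\le C\Lambda\|g\|_\Hs^2,\qquad \Lambda\|\psi\|_\Hs^2\le C .
\end{equation}
Part (a) also shows that the random initial function contributes almost nothing beyond a
constant. The effect of depth is carried by the kernel.

\begin{corollary}[The initial function]
\label{cor:init}
Let $\chi_1=1$ and write $U_0=\zeta+U_0'$ with $\zeta=\hat U_0(0)$. Then
$\Ex\|Q_tU_0'\|^2\le C/L$ and $\Ex\|U_t-V_t\|_\circ^2\le C\Lambda/L$.
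\end{corollary}

\begin{proof}
By stationarity and Proposition~\ref{prop:spec}(a),
\[
\Ex\|Q_tU_0'\|^2=\sum_{k\ne0}\hat K(k)\|Q_te_k\|^2
\le CL^{-2}\sum_k\|Q_t\sqrt{\kappa_k}\,e_k\|^2 .
\]
The last sum is the squared Hilbert--Schmidt norm of the contraction $Q_t$ followed by the
inclusion $\Hs\to L^2$. It is therefore at most $\sum_k\kappa_k=q(L+1)$. For the constant
part, $\Ex\zeta^2\le q$, and $\|Q_t1\|_\circ^2\le C\Lambda/\kappa_0\le C\Lambda/L$ by
\eqref{eq:norms}.
\end{proof}

\subsection{Collapse below the threshold}

The mean trained function is generated by a signed measure on $X$. We shall show that its
norm bound forces this measure to look like an $L^2$ function at all frequencies below
$M_L$. The next lemma says that a measure with few atoms can do so only if that function
vanishes on a large set.

\begin{lemma}[Counting atoms]
\label{lem:atoms}
Consider a sequence of signed measures $\mu$ on $\T^d$, each supported on $N$ points, and
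radii $R\to\infty$. Suppose that $g:=\sum_{|k|\le R}\hat\mu(k)e_k$ converges in $L^2$ to
$\varphi$. Then, with $\omega_d$ the volume of the unit ball,
\[
|\{\varphi\ne0\}|\le\limsup\frac{N}{\omega_d(R/2)^d}.
\]
\end{lemma}

\begin{proof}
Let $B=\{k\in\Z^d:|k|\le R/2\}$, and let $\Pi$ project onto the frequencies outside $B$.
Take an orthonormal basis $(\psi_i)$ of the complex trigonometric polynomials with
frequencies in $B$ that vanish on the support of $\mu$. Put
$\varrho=|B|^{-1}\sum_i|\psi_i|^2$. Then $0\le\varrho\le1$ and
$\int(1-\varrho)\le N/|B|$.

The Fourier coefficients of $g\psi_i$ on $B$ agree with those of $\psi_i\mu=0$. Therefore
\[
\int|g|^2\varrho=\frac1{|B|}\sum_i\|\Pi(g\psi_i)\|^2
\le\frac1{|B|}\sum_{l\in B}\|\Pi(ge_l)\|^2
=\sum_k|\hat g(k)|^2\,\frac{|(B+k)\setminus B|}{|B|}.
\]
The last fraction is at most one and tends to zero for each $k$. Since $g\to\varphi$ in
$L^2$, we get $\int|\varphi|^2\varrho\to0$. For every $\epsilon>0$ it follows that
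\[
|\{|\varphi|>\epsilon\}|\le\int(1-\varrho)+\epsilon^{-2}\int|\varphi|^2\varrho
\le N/|B|+o(1).\qedhere
\]
\end{proof}

\begin{theorem}[Collapse]
\label{thm:collapse}
Let $\chi_1=1$, fix $\epsilon\in(0,1)$, and define $N_L$ and $M_L$ by \eqref{eq:NL} and
\eqref{eq:ML}.
\begin{enumerate}
\item[(i)] For any point sets with $N=o(N_L)$, training collapses.
\item[(ii)] If $d<2m+2$ and $X$ is the grid $(2\pi/M)\Z^d$ with $M\le(1-\epsilon)M_L$,
training collapses.
\item[(iii)] If $d<2m+2$, then for any point sets with
$N\le(1-\epsilon)\,\omega_d(M_L/2)^d$,
\[
\liminf_{L\to\infty}\ \inf_{\eta,t}\|V_t-\us\|_\circ>0,
\]
the infimum being over stable $\eta$ and $t\le\infty$. In particular training does not
succeed.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a stable $\eta$ and a time $t$ for each $L$, and write $V=V_t$. By
Corollary~\ref{cor:init}, collapse follows if $\|V\|_\circ\to0$ for every such choice. We
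may pass to subsequences.

\emph{Step 1: the generating measure.}
Since $V$ lies in the range of $S$, there is a signed measure $\mu$ on $X$ with
$V=\Lambda^{-1}\int\A_y\Theta(\cdot-y)\,d\mu(y)$. Thus
\[
\hat V(k)=\kappa_k\nu_k/\Lambda,\qquad \nu_k:=\int\A e_{-k}\,d\mu .
\]
Because $0\preceq I-Q_t\preceq2I$, we have
$\|V\|_\Hs^2\le2\langle V,\us\rangle_\Hs$ and $\|V\|_\Hs\le2\|\us\|_\Hs$. With
\eqref{eq:norms} this gives
\begin{equation}
\label{eq:energy}
\sum_k\frac{\kappa_k}\Lambda|\nu_k|^2=\Lambda\|V\|_\Hs^2
\le\min\Big(C,\ 2\int f\,d\mu\Big).
\end{equation}
Writing $e_{-k}=\A(\A^{-1}e_{-k})$ for the first inequality, Lemma~\ref{lem:op} gives
\begin{equation}
\label{eq:munu}
|\hat\mu(k)|\le C\sum_l\frac{e^{-a|k-l|}}{\jp l^{m}}|\nu_l|,\qquad
|\nu_l|\le C\jp l^m\sum_ke^{-a|k-l|}|\hat\mu(k)| .
\end{equation}
By \eqref{eq:energy} and Proposition~\ref{prop:spec}(b), $|\nu_k|\le Ce^{C|k|^{2/3}}$. The
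same bound then holds for $\hat\mu(k)$. Along a subsequence, $\hat\mu(k)\to\varphi_k$ and
$\nu_k\to\nu_k^\infty$ for every $k$, and these limits also satisfy \eqref{eq:munu}.

If every $\varphi_k$ is zero, then $\int f\,d\mu=\sum_k\hat f(-k)\hat\mu(k)\to0$ by
dominated convergence, since $f$ is analytic. Then $\|V\|_\circ\to0$ by \eqref{eq:energy} and
\eqref{eq:norms}. For (i) and (ii) it therefore suffices to show that the $\varphi_k$
vanish.

\emph{Step 2: a bound on the low frequencies of $\mu$.}
Let $R<R'$ tend to infinity with a fixed ratio, and let $0\le b\le1$. For $|k|\le R$, the
terms $|l|>R'$ in the first sum of \eqref{eq:munu} total $O(e^{-cR})$. To the other terms
apply $\jp k\le\jp l\jp{k-l}$, Young's convolution inequality and \eqref{eq:energy}. This
gives
\begin{equation}
\label{eq:weighted}
\sum_{|k|\le R}\jp k^{b}|\hat\mu(k)|^2
\le C\max_{|l|\le R'}\frac{\Lambda\,\jp l^{b}}{\jp l^{2m}\kappa_l}+o(1).
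\end{equation}

\emph{Step 3: the case $d\ge2m+2$.}
Take $b=0$, $R'=\sqrt L$ and $R=R'/2$. By Proposition~\ref{prop:spec}(b), the right side of
\eqref{eq:weighted} is at most $CL^{d/2-m-1}$. Fix $k_0$, let
$B=\{k\in\Z^d:|k|\le R/4\}$, and consider the matrix
$T=(\hat\mu(k_0+k-l))_{k,l\in B}$. Each atom of $\mu$ contributes a matrix of rank one, so
$\operatorname{rank}T\le N$. Hence
\[
|B|^2|\hat\mu(k_0)|^2=|\operatorname{tr}T|^2\le N\|T\|_{\rm F}^2\le CN|B|\,L^{d/2-m-1}.
\]
Since $|B|\asymp L^{d/2}$, we get $|\hat\mu(k_0)|^2\le CN/L^{m+1}$. This proves (i) in this
case.

\emph{Step 4: the case $d<2m+2$.}
Fix $0<z<z'<\gamma$, and take $R=zR_L$, $R'=z'R_L$ and $b=\min(1,\gamma-z')$. By
Proposition~\ref{prop:spec}(b), (c) and \eqref{eq:gamma},
\[
\frac{\jp l^{2m}\kappa_l}{\Lambda}\ge
\begin{cases}
c\jp l,&|l|\le\sqrt L,\\
L^{\gamma-z'-o(1)},&\sqrt L\le|l|\le R' .
\end{cases}
\]
Both lower bounds are at least $c\jp l^b$, so \eqref{eq:weighted} becomes
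\begin{equation}
\label{eq:compact}
\sum_{|k|\le zR_L}\jp k^{b}|\hat\mu(k)|^2\le C .
\end{equation}
As $b>0$, the truncated Fourier series of $\mu$ converges in $L^2$ to
$\varphi=\sum_k\varphi_ke_k$. Lemma~\ref{lem:atoms} gives
\begin{equation}
\label{eq:support}
|\{\varphi\ne0\}|\le\limsup\frac N{\omega_d(zR_L/2)^d}\qquad\text{for every }z<\gamma .
\end{equation}
If $N=o(N_L)$, then $\varphi=0$. This completes (i).

For (ii), $\hat\mu$ is periodic under $M\Z^d$. Choose $k'\in M\Z^d$ with
$\frac12(1-\epsilon)M_L\le|k'|\le(1-\epsilon)M_L$, and take $z=(1-\epsilon/2)\gamma$. For
fixed $k$, \eqref{eq:compact} gives
$|\hat\mu(k)|^2=|\hat\mu(k+k')|^2\le C\jp{k+k'}^{-b}\to0$.

For (iii), suppose that $\|V-\us\|_\circ\to0$ along a subsequence. Then
$\kappa_k\nu_k/\Lambda\to\widehat{\us}(k)$ for $k\ne0$, so
\[
c\,|\widehat{\us}(k)|\le|\nu_k^\infty|\le Ce^{C|k|^{2/3}}|\widehat{\us}(k)|\qquad(k\ne0).
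\]
Since $\us$ is analytic and not constant, $\nu^\infty$ is nonzero and decays exponentially.
By \eqref{eq:munu} the same is true of $(\varphi_k)$. So $\varphi$ is a nonzero analytic
function, and $|\{\varphi\ne0\}|=1$. For $z$ close to $\gamma$ this contradicts
\eqref{eq:support}. Finally, $\Ex\|U_t-\us\|^2\ge\|V_t-\us\|_\circ^2$ because
$\Ex U_t=V_t$.
\end{proof}

\subsection{Convergence above the threshold}

Success depends on whether the points can detect each fixed Fourier mode. Define
\[
\varepsilon_k:=\sup\{|\hat g(k)|:\ g\in\mathcal N_X,\ \|g\|_\Hs\le1\}.
\]

\begin{lemma}[A criterion for success]
\label{lem:criterion}
Let $\chi_1=1$. If $\varepsilon_k^2/\Lambda\to0$ for each fixed $k$, in probability when $X$
is random, then training succeeds.
\end{lemma}

\begin{proof}
Let $\psi$ be analytic and $g=Q_\infty\psi\in\mathcal N_X$. From
$\|g\|_\Hs^2=\langle g,\psi\rangle_\Hs$ and Proposition~\ref{prop:spec}(b),
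\[
\sqrt\Lambda\,\|g\|_\Hs\le\sqrt\Lambda\sum_k\frac{\varepsilon_k|\hat\psi(k)|}{\kappa_k}
\le C\sum_k\frac{\varepsilon_k}{\sqrt\Lambda}\,e^{C|k|^{2/3}}|\hat\psi(k)| .
\]
For $k\ne0$ we have $\varepsilon_k^2\le\kappa_k\le C\Lambda$, so the right side tends to
zero by dominated convergence. Hence
$\|g\|^2\le(\varepsilon_0^2+C\Lambda)\|g\|_\Hs^2\to0$. Apply this to $\psi=\us$ and $\psi=1$
in
\[
U_\infty-\us=-Q_\infty\us+\zeta\,Q_\infty1+Q_\infty U_0',
\]
and use Corollary~\ref{cor:init} for the last term.
\end{proof}

\begin{theorem}[Convergence]
\label{thm:success}
Let $\chi_1=1$ and fix $\epsilon>0$. There is a constant $C_0$ such that training succeeds
in each of the following cases.
\begin{enumerate}
\item[(i)] $d\ge2m+2$, and $X$ consists of $N$ independent uniform points with
$N/N_L\to\infty$.
\item[(ii)] $d<2m+2$, and $X$ is the grid $(2\pi/M)\Z^d$ with $M\ge(1+\epsilon)M_L$.
\item[(iii)] $d<2m+2$, and $X$ consists of $N\ge C_0N_L$ independent uniform points.
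\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and put $\psi=\sum_l\widehat{\A^{-1}e_l}(k)\,e_{-l}$. This function is analytic by
Lemma~\ref{lem:op}, and $\hat g(k)=\int\psi\,\A g$ for every smooth $g$. Let
$\mathcal E(G)=\int G-N^{-1}\sum_{y\in X}G(y)$ be the quadrature error. For
$g\in\mathcal N_X$ we have $\hat g(k)=\mathcal E(\psi\A g)$. Expanding $g$ in its Fourier
series and using Cauchy--Schwarz gives
\begin{equation}
\label{eq:quad}
\varepsilon_k^2\le\sum_l\kappa_l\,|\mathcal E(\psi\A e_l)|^2 .
\end{equation}

(i) The mean of $|\mathcal E(\psi\A e_l)|^2$ over $X$ is at most $C\jp l^{2m}/N$. By
Proposition~\ref{prop:spec}(a), the mean of $\varepsilon_k^2$ is at most
$CL^{m+1}/N\to0$.

(ii) On the grid, $-\mathcal E(G)$ is the sum of $\hat G$ over $M\Z^d\setminus\{0\}$. So
\[
|\mathcal E(\psi\A e_l)|\le C\jp l^mD(l),\qquad
D(l):=\sum_{k'\in M\Z^d\setminus\{0\}}e^{-a|k'-l|/2}\le C .
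\]
Let $z=(1+\epsilon/2)\gamma$. For $|l|<zR_L$ we have $D(l)\le Ce^{-cR_L}$, so these terms of
\eqref{eq:quad} total $o(1)$. So do the terms with $|l|>AR_L$ for a suitable $A$, by
Proposition~\ref{prop:spec}(d). Only boundedly many points of $M\Z^d$ have length at most
$2AR_L$, so $\sum_{|l|\le AR_L}D(l)\le C$. By Proposition~\ref{prop:spec}(c) and
\eqref{eq:gamma}, the remaining terms total at most
\[
L^{m+1-d/2-z+o(1)}=\Lambda L^{\gamma-z+o(1)}=o(\Lambda).
\]

(iii) We show that, with probability tending to one, $\|\A g\|_\infty\le C/L$ for all
$g\in\mathcal N_X$ with $\|g\|_\Hs\le1$. This gives $\varepsilon_k\le C/L$. Put
$r=\lceil\log L\rceil$ and $B=1+\log(8d)$. Cut the torus into equal cubes of side
$2\pi/\lceil C_1\sqrt L\rceil$, with $C_1$ to be chosen.

First we approximate $G=\A g$ on each cube. By Lemma~\ref{lem:op}, Cauchy--Schwarz and
Proposition~\ref{prop:spec}(a), (d), there is $A$ such that
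\[
\sum_l|\hat G(l)|\le CL^{(m+1)/2},\qquad\sum_{|l|>2AR_L}|\hat G(l)|\le L^{-B}.
\]
For $|l|\le2AR_L$, the phase $l\cdot x$ varies by at most $Cr/C_1$ on a cube. The Taylor
polynomial of $e_l$ of degree less than $r$ therefore has error at most
$(Cr/C_1)^r/r!\le(eC/C_1)^r$ there. With $C_1$ large, $G$ is within $2L^{-B}$ of a
polynomial of degree at most $r$ on each cube.

Next we show that the points control these polynomials. The Remez inequality of Brudnyi and
Ganzburg~\cite{brudnyi} states that $\sup_I|p|\le(4d|I|/|E|)^r\sup_E|p|$ for a polynomial
$p$ of degree at most $r$, a convex body $I$ and a measurable $E\subset I$. For a cube $I$,
the set
\[
\{x\in I:\ |p(x)|\ge\tfrac12(8d)^{-r}\textstyle\sup_I|p|\}
\]
thus fills at least half of $I$. These sets are defined by one polynomial inequality of
degree at most $2r$, so their VC dimension is at most $(2r+1)^d$. By the $\epsilon$-net
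theorem \cite{blumer}, in a class of VC dimension $V$, a sample of $C(V+\log(1/\delta))$
independent points meets every set of probability at least $1/2$, except with probability
$\delta$. So $C_2r^d$ uniform points of $I$ meet all our sets except with probability
$L^{-d}$.

For large $C_0$, Chernoff's bound shows that $I$ receives that many points except with
probability $L^{-d}$. There are $O(L^{d/2})$ cubes. Hence, with probability tending to one,
\[
\sup_I|p|\le2(8d)^r\max_{X\cap I}|p|\qquad\text{for all $I$ and all such }p .
\]
Apply this to the approximating polynomials. Since $G=0$ on $X$, we obtain
$\|G\|_\infty\le C(8d)^rL^{-B}\le C/L$.
\end{proof}

Since $\omega_1=2$, Theorem~\ref{thm:collapse}(iii) and Theorem~\ref{thm:success}(ii) meet
in dimension one.

\begin{corollary}[Scalar inputs]
\label{cor:scalar}
Let $d=1$, $\chi_1=1$ and $\epsilon>0$. Training succeeds with at least
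$(1+\epsilon)\frac m2\sqrt{\chi_2v_1L}\,\log L$ equally spaced points. It does not succeed
with at most $(1-\epsilon)\frac m2\sqrt{\chi_2v_1L}\,\log L$ points, wherever they are
placed.
\end{corollary}

\subsection{Training time, on and off criticality}

Enough points make the limit of training correct, but they do not make it quick to reach.
The next result holds for every point set and includes the ordered and chaotic phases.

\begin{theorem}[Number of steps]
\label{thm:steps}
Let $d<2m+2$. If $\chi_1<1$, assume also that $a_0$ has no zero. For every $X$, every stable
$\eta$ and every finite $t$,
\[
\|V_t\|_\circ^2\le\frac{Ct}{T_L},\qquad
T_L:=\begin{cases}
\chi_1^{-L}/L,&\chi_1<1,\\
L^{m+1-d/2}/\Lambda,&\chi_1=1,\\
\chi_1^{\gamma L}/L,&\chi_1>1 .
\end{cases}
\]
In particular, $\Ex\|U_t-\us\|^2\le\frac12\|\us\|_\circ^2$ requires $t\ge cT_L$.
\end{theorem}

\begin{proof}
For $0\le y\le2$ we have $(1-(1-y)^t)^2\le2ty$. Hence
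$\|V_t\|_\Hs^2\le2\eta t\langle S\us,\us\rangle_\Hs\le2\eta t\|f\|_\infty^2$, and
\[
\|V_t\|_\circ^2\le Ct\,\frac{\max_{k\ne0}\kappa_k}{\|S\|}.
\]
Testing $S$ on $e_l$ gives $\|S\|\ge\kappa_l\min_x|\A e_l(x)|^2$. By ellipticity this is at
least $c|l|^{2m}\kappa_l$ for large $|l|$. If $\chi_1=1$, take
$|l|=\lfloor\sqrt L\rfloor$ and use Proposition~\ref{prop:spec}(a), (b).

If $\chi_1<1$, take $l=0$. Then $\|S\|\ge c\kappa_0\ge cqp_0$. For $k\ne0$, the bound
$\Ex Z_\ell^2\le C\chi_1^\ell$ gives
\[
\kappa_k\le q\,\Ex[YZ]=q\sum_\ell\chi_1^{L-\ell}\,\Ex Z_\ell^2\le CL\chi_1^L .
\]

If $\chi_1>1$, then $\Ex Z=\chi_1^L$ and $\Ex Z^2\le C\chi_1^{2L}$. By the Paley--Zygmund
and Markov inequalities, $\frac12\chi_1^L\le Z\le C\chi_1^L$ with probability at least $c$.
Using $Y\ge Z$ and $|l|=\lfloor\chi_1^{L/2}\rfloor$ in Proposition~\ref{prop:tree}, we get
$\|S\|\ge c\chi_1^{(m+1-d/2)L}$. On the other hand, given $Z_\ell$, the variable $Z$ is at
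least the number $Z'$ of surviving lines from generation $\ell$. That number is binomial
with success probability at least $c$. So
\[
\Ex[Z_\ell/Z;\,Z\ge1]\le2\,\Ex[Z_\ell/(1+Z')]\le C,
\]
and $\Ex[Y/Z;Z\ge1]\le CL$. For $k\ne0$ this gives $\kappa_k\le CL$ when $d\ge2$. When
$d=1$, Cauchy--Schwarz and $\Ex Y\le C\chi_1^L$ give $\kappa_k\le CL\chi_1^{L/2}$.
\end{proof}

For a scalar input at criticality, a second-order equation thus needs at least $cL^2$ steps,
and a fourth-order equation at least $cL^4$.

\subsection{Residual scaling}
\label{sec:residual}

Both costs disappear for the network \eqref{eq:resnet}. Let
$h_X:=\sup_x\operatorname{dist}(x,X)$ be the fill distance.

\begin{theorem}[Depth-uniform convergence]
\label{thm:residual}
For the residual network with any $\sigma_w,\sigma_b>0$, there is $\eta_0>0$ independent of
$L$ and $X$ with the following property. Every $\eta\le\eta_0$ is stable, and for each fixed
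$r\in\mathbb N$ and all $1\le t\le\infty$,
\[
\Ex\|U_t-\us\|_{H^m}^2\le C\Big(h_X^{2r}+\frac N{\eta t}\Big).
\]
Hence any prescribed accuracy is reached with one point set, one step size and one number of
steps, none of which depends on $L$.
\end{theorem}

\begin{proof}
We first bound the spectrum from both sides, uniformly in $L$. The variances satisfy
$q\le q_\ell\le q+\sigma_w^2+\sigma_b^2$, and every derivative of $\Phi_{q_\ell}$ is
uniformly bounded by \eqref{eq:price}. Suppose that the $C^{r-1}$ norms of the $K^\ell$ are
bounded. Fa\`a di Bruno's formula gives
\[
\|K^{\ell+1}\|_{C^r}\le(1+C/L)\|K^\ell\|_{C^r}+C/L\qquad(\ell<L).
\]
Gr\"onwall's inequality closes the induction, as in the residual bound of \cite{singh}. The
same inequality then holds for $\Theta^\ell$. So $\Theta$ is bounded in every $C^r$, and
$\|g\|_{C^r}\le C\|g\|_\Hs$ for each fixed $r$. In particular $\|S\|\le1/\eta_0$ for a
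constant $\eta_0$.

For the lower bound, $K^L-K^1$ has nonnegative Fourier coefficients. Thus $K^L/q_L$ is the
characteristic function of a symmetric step of bounded variance. With probability
$q/q_L\ge c$, this step is drawn from the step law of $\xi$. Among $j$ such steps, with
probability at least $1/2$ for large $j$, at least $cj$ are of that kind and the others sum
to a vector of length at most $C\sqrt j$. Take $j$ odd and comparable to $C'\jp k^{4/3}$,
with $C'$ large. Conditioning on the other steps, Lemma~\ref{lem:walk} shows that the total
equals $k$ with probability at least $cj^{-d/2}e^{-C|k|^2/j}$. Since $K=\Phi_{q_L}(K^L)$,
\eqref{eq:hermite} gives $\kappa_k\ge\hat K(k)\ge ce^{-C|k|^{2/3}}$. Hence
$\|\us\|_\Hs\le C$.

Now let $\|g\|_\Hs\le1$ and $G=\A Q_tg$. Then $\|G\|_{C^r}\le C$ and
\[
\max_X|G|^2\le N\langle SQ_tg,Q_tg\rangle_\Hs\le N/(\eta t).
\]
By the mean value theorem and the interpolation inequality for derivatives,
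\[
\|G\|_\infty\le\max_X|G|+Ch_X\|G\|_\infty^{1-1/r}\|G\|_{C^r}^{1/r}.
\]
Thus $\|G\|_\infty^2\le C(h_X^{2r}+N/(\eta t))=:\epsilon^2$. In other words, each functional
$g\mapsto\A Q_tg(x)$ has norm at most $\epsilon$ on $\Hs$. It follows that
$\|\A Q_t\us\|\le C\epsilon$ and, since $\hat K(k)\le\kappa_k$,
\[
\Ex|\A Q_tU_0(x)|^2=\sum_k\hat K(k)\,|\A Q_te_k(x)|^2\le\epsilon^2 .
\]
As $U_t-\us=Q_t(U_0-\us)$, assumption (A1) completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:collapse} describes a failure that the training loss cannot reveal, because
that loss goes to zero. A fixed point set that works at one depth must fail at sufficiently
large depth, and relocating the points cannot change the order of the threshold. Subtracting
the initial function does not help either, since the proof concerns the mean $V_t$.

The large initial derivatives and the collapse have a common source in
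Proposition~\ref{prop:tree}. A critical tree that survives has about $\beta L$ leaves, so
the associated walk reaches frequency $\sqrt L$. The moments of that frequency give the
growth laws of \cite{singh,dilillo}. Its exponential tail gives the factor $\log L$ and the
constant in \eqref{eq:ML}. The Green function of the walk gives the decay $|k|^{2-d}$, and
with it the critical dimension.

For $2\le d<2m+2$ the best constant over all point sets remains open: our bounds place the
threshold between $2^{-d}\omega_dM_L^d$ and $M_L^d$. The proofs also do not cover boundary
penalties, nonlinear equations, points resampled during training, or widths comparable to
the depth, where the tangent kernel need not stay fixed.

\section{Conclusions}
\label{sec:conclusions}

For wide networks and periodic linear elliptic problems, the derivative instability of
critical initialization has an exact counterpart after training. The network needs on the
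order of $(\sqrt L\log L)^d$ collocation points below dimension $2m+2$, and $L^{m+1}$ from
that dimension on. With asymptotically fewer points it reaches zero loss and tends to a
constant. Below the critical dimension the transition on grids is sharp, and the derivative
variances at initialization determine where it lies. Scaling residual branches by $L^{-1/2}$
gives convergence to the solution with numbers of points and of steps that do not depend on
depth.

\begin{thebibliography}{99}
\small

\bibitem{raissi} M.~Raissi, P.~Perdikaris, G.~E.~Karniadakis, Physics-informed neural
networks, J. Comput. Phys. 378 (2019) 686--707.

\bibitem{pirate} S.~Wang, B.~Li, Y.~Chen, P.~Perdikaris, PirateNets: physics-informed deep
learning with residual adaptive networks, J. Mach. Learn. Res. 25 (2024).

\bibitem{singh} P.~Singh, P.~Singh, Critical initialization destabilizes higher input
derivatives in wide scalar-input networks, arXiv:2609.09244.

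\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli, Exponential
expressivity in deep neural networks through transient chaos, NeurIPS, 2016.

\bibitem{schoenholz} S.~S.~Schoenholz, J.~Gilmer, S.~Ganguli, J.~Sohl-Dickstein, Deep
information propagation, ICLR, 2017.

\bibitem{dilillo} S.~Di Lillo, D.~Marinucci, M.~Salvi, S.~Vigogna, Spectral complexity of
deep neural networks, arXiv:2405.09541.

\bibitem{liang} T.~Liang, H.~Tran-Bach, Mehler's formula, branching process, and
compositional kernels of deep neural networks, arXiv:2004.04767.

\bibitem{hayouNTK} S.~Hayou, A.~Doucet, J.~Rousseau, Exact convergence rates of the neural
tangent kernel in the large depth limit, arXiv:1905.13654.

\bibitem{xiao} L.~Xiao, J.~Pennington, S.~S.~Schoenholz, Disentangling trainability and
generalization in deep neural networks, ICML, 2020.

\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler, Neural tangent kernel: convergence and
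generalization in neural networks, NeurIPS, 2018.

\bibitem{stable} S.~Hayou, E.~Clerico, B.~He, G.~Deligiannidis, A.~Doucet, J.~Rousseau,
Stable ResNet, AISTATS, 2021.

\bibitem{wangNTK} S.~Wang, X.~Yu, P.~Perdikaris, When and why PINNs fail to train: a neural
tangent kernel perspective, J. Comput. Phys. 449 (2022) 110768.

\bibitem{gao} Y.~Gao, Y.~Gu, M.~Ng, Gradient descent finds the global optima of two-layer
physics-informed neural networks, ICML, 2023.

\bibitem{lyu} Z.~Lyu, Checkable NTK positivity and finite-width gradient descent for scalar-
and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints,
arXiv:2610.04357.

\bibitem{deryck} T.~De Ryck, F.~Bonnet, S.~Mishra, E.~de B\'ezenac, An operator
preconditioning perspective on training in physics-informed machine learning, ICLR, 2024.

\bibitem{doumeche} N.~Doum\`eche, G.~Biau, C.~Boyer, On the convergence of PINNs, Bernoulli
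31 (2025).

\bibitem{leiteritz} R.~Leiteritz, D.~Pfl\"uger, How to avoid trivial solutions in
physics-informed neural networks, arXiv:2112.05620.

\bibitem{andersen} N.~T.~Andersen, T.~Matsubara, PINNs failure modes are overfitting,
arXiv:2605.30910.

\bibitem{zhao} B.~Zhao, Y.~Wang, J.~T.~Barron, K.~L.~Bouman, D.~Verbin, P.~P.~Srinivasan,
Fourier feature pyramids for physics-informed neural networks, arXiv:2605.24278.

\bibitem{jacob} B.~Jacob, C.~A.~Ribeiro Duarte, Ultra-weak separable physics-informed neural
networks, arXiv:2612.02184.

\bibitem{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian, A.~Sahai, Harmless
interpolation of noisy data in regression, IEEE J. Sel. Areas Inf. Theory 1 (2020) 67--83.

\bibitem{vybiral} J.~Vyb\'iral, A variant of Schur's product theorem and its applications,
arXiv:1909.11726.

\bibitem{hinrichs} A.~Hinrichs, D.~Krieg, E.~Novak, J.~Vyb\'iral, Lower bounds for the error
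of quadrature formulas for Hilbert spaces, arXiv:2004.00274.

\bibitem{landau} H.~J.~Landau, Necessary density conditions for sampling and interpolation
of certain entire functions, Acta Math. 117 (1967) 37--52.

\bibitem{lee} J.~Lee, L.~Xiao, S.~S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein,
J.~Pennington, Wide neural networks of any depth evolve as linear models under gradient
descent, NeurIPS, 2019.

\bibitem{liu} C.~Liu, L.~Zhu, M.~Belkin, On the linearity of large non-linear models: when
and why the tangent kernel is constant, NeurIPS, 2020.

\bibitem{yang} G.~Yang, Tensor programs II: neural tangent kernel for any architecture,
arXiv:2006.14548.

\bibitem{combes} J.~M.~Combes, L.~Thomas, Asymptotic behaviour of eigenfunctions for
multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973) 251--270.

\bibitem{lawler} G.~F.~Lawler, V.~Limic, Random Walk: A Modern Introduction, Cambridge
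University Press, 2010.

\bibitem{wachtel} V.~I.~Wachtel, Limit theorems for probabilities of large deviations of a
critical Galton--Watson process having power tails, Theory Probab. Appl. 52 (2008).

\bibitem{feller} W.~Feller, An Introduction to Probability Theory and Its Applications,
Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{brudnyi} Yu.~A.~Brudnyi, M.~I.~Ganzburg, On an extremal problem for polynomials in
$n$ variables, Math. USSR Izv. 7 (1973) 345--356.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~K.~Warmuth, Learnability and the
Vapnik--Chervonenkis dimension, J. ACM 36 (1989) 929--965.

\end{thebibliography}

\end{document}
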